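# CONSTANT-SIZE SKETCHES NEED NOT BE WEAK EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a norm can be easy to sketch and still admit essentially no linear dimension reduction. For every $K\ge2$ and arbitrarily large $n$, we construct a norm on $\mathbb R^n$ with a $(1+\epsilon)$-approximate linear sketch whose dimension depends only on $K$ and $\epsilon$. Yet every linear "weak embedding" of this norm with distortion $K$, into any normed space, has dimension at least $n/K^{O(1)}$. Nonlinear weak embeddings that succeed with probability $0.9$ need dimension at least $(\log n)/K^{O(1)}$.

The same separation holds for the weight of a maximum matching in a bounded-degree expander, with approximation $9$ in place of $1+\epsilon$.

This contrasts with $\ell_k$ for $k>2$, where the optimal constant-factor sketch is a weak embedding into $\ell_\infty$ [Andoni, ICASSP'17]. It also shows that, in the equivalence of sketching and embedding of [Andoni-Krauthgamer-Razenshteyn, STOC'15], the distortion must grow with the sketch size, even for linear embeddings into arbitrary normed spaces of dimension $o(n)$.

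***Index Terms*—** sketching, dimension reduction, metric embeddings, convexity, expanders

## 1. INTRODUCTION

A linear sketch compresses a vector by a random linear map, and later estimates its norm from the compressed vector. In the best case the estimate is simply a norm of the compressed vector, as in the Johnson–Lindenstrauss Lemma [1]. The compressed vectors then live in a geometric space, where one can solve convex programs or search for nearest neighbors. Many sketches use a non-convex estimator instead, such as a median [2, 3] or a count of level sets [4]. The following definition distinguishes the two situations.

**Definition 1.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$.*

- *A* linear sketch *of dimension $s$ and approximation $D$ is a random pair of a linear map $f:\mathbb R^n\to\mathbb R^s$ and a function $R:\mathbb R^s\to\mathbb R$ such that every $x$ satisfies $\|x\|\le R(f(x))\le D\|x\|$ with probability at least $0.9$.*
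- *A* weak embedding *of dimension $m$ and distortion $K$ is a random pair of a linear map $f:\mathbb R^n\to\mathbb R^m$ and a norm $\|\cdot\|_Y$ on $\mathbb R^m$ such that every $x$ satisfies $\|x\|\le\|f(x)\|_Y\le K\|x\|$ with probability at least $2/3$.*
- *In a* nonlinear weak embedding, *$f$ is arbitrary, and every pair $x,x'$ satisfies $\|x-x'\|\le\|f(x)-f(x')\|_Y\le K\|x-x'\|$ with probability at least $0.9$.*

For the $\ell_k$ norms, non-convex estimators give no advantage at constant approximation. When $k\le2$, one stable random projection is a weak embedding into the line [3]. When $k>2$, Andoni [5], building on [4, 6], used max-stability to obtain a weak embedding into $\ell_\infty$ of dimension $O(n^{1-2/k}\log n)$. No linear sketch has smaller dimension [7]. The embedding has since been extended to Orlicz norms and used for nearest neighbor search [8]. It is natural to ask whether this is a general phenomenon: *can every sketch of a norm be replaced by a weak embedding of comparable quality?*

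The main evidence in favor is a theorem of Andoni, Krauthgamer and Razenshteyn [9]. If $s$-bit sketches distinguish distance at most $1$ from distance more than $D$, then the norm embeds linearly into $\ell_{3/4}$ with distortion $O(sD)$. A stable projection then gives a weak embedding of dimension one with distortion $O(sD)$. One could hope to avoid the loss of $s$ by choosing a better target, of dimension depending on $s$.

Known obstructions do not exclude this. The counterexample of Khot and Naor [10] is a metric that is not a norm. The lower bounds of [11, 12] concern maps into $\ell_1$ that preserve many distances at once. In fact $\ell_1^n$ has weak embeddings of distortion $1+\epsilon$ and dimension independent of $n$ [13].

**Main result.** We show that the answer is no, and that the gap in dimension can be as large as a constant versus $\Omega(n)$. All implicit constants below are absolute.

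**Theorem 1.2.** *For every $K\ge2$ there is an integer $d=\Theta(K^4)$ such that, for every multiple $n$ of $d$, some norm on $\mathbb R^n$ has the following properties.*

*(a) For every $D>1$, it has a linear sketch of approximation $D$ and dimension*
$$s=K^{O(\log(2+\log K/\log D))}.$$

*(b) Every weak embedding of distortion $K$ has dimension $\Omega(n/K^{16})$.*

*(c) Every nonlinear weak embedding of distortion $K$ has dimension $\Omega\big(\log n/(K^4\log K)\big)$.*

For fixed $K$, part (b) is optimal up to a constant factor. The sketch also yields $O(s\log s)$-bit sketches in the model of [9] (see Section 5), so the loss in that theorem cannot be removed. For any fixed $D>1$, distortion $s^{\Omega(1/\log\log s)}$ can be necessary in dimension $o(n)$. Taking $D=\sqrt K$ shows that distortion $D\cdot s^{\Omega(1)}$ can be necessary.

The separation also occurs for a familiar quantity. For a graph with edge set $E$ and $x\in\mathbb R^E$, let $\nu(x)$ be the maximum of $\sum_{e\in F}|x_e|$ over matchings $F$. This is a norm.

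**Theorem 1.3.** *For $K,d,n$ as above, there is a $d$-regular bipartite multigraph with $n$ edges whose matching norm $\nu$ has a linear sketch of approximation $9$ and dimension $K^{O(\log K)}$, and satisfies (b) and (c).*

Our norms live on the edges of an expander. They are nearly sums of local, non-convex functions, and we sketch such sums with the exponential scaling of [5, 6]. They are large on a random matching and small on random stars with about as many edges. But a low-dimensional map can single out only a small set of edges. Such a set can be oriented so that its edges are charged to stars, and this forces a convex estimator to rate the stars at least as high as the matching.

The orientation step is inspired by Lalley's fixed-end trick and Mester's non-invariant couplings on trees [14]. To find the small set of edges we adapt the randomized barrier method of [15, 16, 17]. Part (c) uses the invariance principle of [18], in the simplex-valued manner of [19].

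## 2. SKETCHING ALGORITHM AND ANALYSIS

In this section we prove Theorem 1.2(a). Here $G=(V,E)$ is any $d$-regular bipartite multigraph with $d\ge4$. It has $N$ vertices on each side and $n=dN$ edges. We write $|\cdot|$ for the Euclidean norm.

### 2.1. The norm

For $x\in\mathbb R^E$, let $A_v=(\sum_{e\ni v}x_e^4)^{1/4}$. For positive weights $w\in\mathbb R^V$, put
$$\Phi(x,w)=3\sum_v w_v+2\sum_{e=vv'}\frac{x_e^4}{(w_vw_{v'})^{3/2}}+\frac1d\sum_v\frac{A_v^4}{w_v^3},\qquad \|x\|_G=\frac14\inf_w\Phi(x,w).$$
Informally, a vertex pays once for a weight that discounts all of its edges.

The function $y^4/t^3$ is jointly convex and is non-increasing in $t>0$, and $\sqrt{w_vw_{v'}}$ is concave. Hence $\Phi$ is jointly convex. It is also homogeneous of degree one, and even in $x$. So $\|\cdot\|_G$ is a seminorm, monotone in each $|x_e|$. The next claim shows that it is a norm.

**Claim 2.1.** *We have $\frac2d\|x\|_1\le2\nu(x)\le\|x\|_G\le3\|x\|_1$ and $\|x\|_G\le3N^{3/4}\|x\|_4$. If $x$ is supported on the edges at one vertex, then $\|x\|_G\le3\sqrt d\,\|x\|_4$.*

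*Proof.* The graph is a union of $d$ matchings, so $\nu(x)\ge\|x\|_1/d$. For an edge $e=vv'$ and $t=\sqrt{w_vw_{v'}}$, the AM–GM inequality gives
$$3w_v+3w_{v'}+2x_e^4/t^3\ge 6t+2x_e^4/t^3\ge8|x_e|.$$
Summing over a matching gives $\Phi\ge8\nu(x)$.

For the upper bounds we exhibit weights, letting all unspecified weights tend to zero.

- For a single edge, weight $|x_e|$ at both ends gives $\Phi\le10|x_e|$. The triangle inequality then gives the $\ell_1$ bound.
- The constant weight $N^{-1/4}\|x\|_4$ gives $\Phi\le10N^{3/4}\|x\|_4$.
- For a star, put $dB$ at the center and $B$ at its neighbors. Then $\Phi\le6dB+4\|x\|_4^4/(dB^3)$, and we take $B=\|x\|_4/\sqrt d$. □

### 2.2. Algorithm

Number the edges at each vertex from $1$ to $d$, so that walks from a vertex are words over $[d]$. Fix a radius $r\ge0$ and let $b=d+d^2+\dots+d^{r+1}$.

In step one, we form the *view* $\xi_v\in\mathbb R^b$ of each vertex $v$. For each walk from $v$ of length $1$ to $r+1$, the view lists the value of $x$ on the last edge of the walk. Each edge ends $2d^{j-1}$ walks of length $j$, so
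$$\sum_v|\xi_v|\le b\|x\|_1.\tag{1}$$

In step two, we compute $L$ independent copies of
$$Z=\sum_v\sigma_v\,\xi_v/u_v,$$
where the $\sigma_v$ are random signs and the $u_v$ are standard exponential variables, all independent. This is the map of [5] with $k=1$ and one bucket, applied to views. We also store $c=\sum_ec_ex_e$, for independent standard Cauchy variables $c_e$. The sketch is linear and has dimension $Lb+1$.

The reconstruction uses a function $\varphi=\varphi_r$ of a view, which we now define. For an arbitrary array $\xi$ indexed by words, let $\xi(1),\dots,\xi(d)$ be its entries at words of length one, and let $A(\xi)$ be their $\ell_4$ norm. Let $\xi^{(i)}$ be the subarray that follows the first letter $i$. Put
$$\psi(a,w)=|a|^{8/5}\max\{w,|a|/d\}^{-3/5},\qquad\psi(0,w)=0.$$
Define $\varphi_0=A$ and
$$\varphi_{j+1}(\xi)=\Big(\sum_{i=1}^d\psi\big(\xi(i),\varphi_j(\xi^{(i)})\big)^{5/2}+\frac1d\,\psi\big(A(\xi),\varphi_j(\xi)\big)^{5/2}\Big)^{2/5}.$$
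The function $\varphi_j$ only reads words of length at most $j+1$.

Finally, let $\chi(\rho)=\min\{1,\max\{0,\rho-1\}\}$ and $g(z)=\chi(|z|)\varphi(z)/|z|$, with $g(0)=0$. The reconstruction sets $M=100b|c|$ and $t=M/\eta$, for a small parameter $\eta$. It computes
$$\hat\Sigma=\frac t{\ln2}\cdot\big(\text{average of }g(Z/t)\text{ over the }L\text{ copies}\big),$$
and outputs $\sqrt D\,\hat\Sigma$. If $M=0$, it outputs zero.

### 2.3. Analysis

We show first that $\sum_v\varphi(\xi_v)$ is close to the norm, and then that $\hat\Sigma$ is close to this sum.

**Claim 2.2.** *The function $\varphi_r$ is even, positively homogeneous and $(6d^2)^{r+1}$-Lipschitz. Moreover,*
$$\sum_v\varphi_r(\xi_v)=\|x\|_G\cdot\exp\big(\pm(3/5)^r\ln d\big).$$

*Proof.* Evenness and homogeneity are immediate. The partial derivatives of $\psi$ are at most $2d^{3/5}$ and $d^{8/5}$ in absolute value, and $A$ is $d^{1/4}$-Lipschitz for the sup norm. Suppose $\varphi_j$ is $\Lambda_j$-Lipschitz for the sup norm, with $\Lambda_j\ge1$. Then $\varphi_{j+1}$ has Lipschitz constant at most $(d+1)^{2/5}\cdot3d^{8/5}\Lambda_j\le6d^2\Lambda_j$. This proves the Lipschitz bound, also for the Euclidean norm.

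For the approximation, discard the zero edges and the vertices with $A_v=0$. Such vertices contribute nothing to either side. Now $\Phi(x,w)\to\infty$ whenever a weight tends to $0$ or $\infty$, so a minimizer $w^*$ exists. Setting the derivatives to zero gives $w^*=\Gamma(w^*)$, where
$$\Gamma(w)_v=\Big(\sum_{e=vv'}x_e^4\,w_{v'}^{-3/2}+\frac{A_v^4}d\,w_v^{-3/2}\Big)^{2/5}.$$
Raise the equation at $v$ to the power $5/2$, divide by $(w^*_v)^{3/2}$, and sum over $v$. This shows that the last two terms of $\Phi(x,w^*)$ add up to $\sum_vw_v^*$. Hence $\|x\|_G=\sum_vw_v^*$.

The map $\Gamma$ reverses order and is homogeneous of degree $-3/5$. So it contracts the metric $\max_v|\ln(w_v/w'_v)|$ by a factor $3/5$.

It also preserves the box $A_v/d\le w_v\le dA_v$. Indeed, for $w$ in the box, the last term of $\Gamma$ alone gives $\Gamma(w)_v\ge A_v/d$. Using $w_{v'}\ge|x_e|/d$ and Hölder's inequality, we also get
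$$\Gamma(w)_v^{5/2}\le d^{3/2}\big(d^{3/8}+1/d\big)A_v^{5/2}\le(dA_v)^{5/2}.$$
Hence the unique fixed point $w^*$ lies in the box. The $r$-th iterate of $\Gamma$ starting from $(A_v)_v$ is therefore within distance $(3/5)^r\ln d$ of $w^*$. Inside the box, the maximum in $\psi$ is always attained by $w$. So by induction this iterate equals $(\varphi_r(\xi_v))_v$. □

The second step applies to any local function, convex or not.

**Lemma 2.3.** *Let $\varphi:\mathbb R^b\to\mathbb R$ be even, positively homogeneous and $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $0<\delta<1$, and fix any $M\ge\sum_v|\xi_v|$. For $\eta=(\delta/18\Lambda)^3$ and a suitable $L=O((\Lambda/\delta)^8)$, we have $|\hat\Sigma-\sum_v\varphi(\xi_v)|\le\delta M$ with probability at least $0.99$.*

*Proof.* Note that $g$ is even, vanishes on the unit ball, is bounded by $\Lambda$, and is $2\Lambda$-Lipschitz. Let $y_v=\sigma_v\xi_v/(tu_v)$ and $a_v=|\xi_v|/t$, so that $\sum_va_v\le\eta$. For an exponential $u$,
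$$\mathbb E\,\chi(a/u)=a\int_0^1\chi(1/\rho)e^{-a\rho}\,d\rho=a\ln2\pm a^2.$$
Therefore
$$\sum_v\mathbb E\,g(y_v)=\frac{\ln2}t\sum_v\varphi(\xi_v)\pm\Lambda\eta^2.$$

Next we compare $g(Z/t)=g(\sum_vy_v)$ with $\sum_vg(y_v)$. Let $\kappa=\eta^{1/3}$, and call $v$ *big* if $|y_v|>\kappa$. Then $\Pr[v\text{ big}]\le a_v/\kappa$ and $\mathbb E[|y_v|^2;\ v\text{ not big}]\le a_v\kappa$. Thanks to the signs, the sum $W$ of the non-big terms satisfies $\mathbb E|W|^2\le\eta\kappa$, also when one index is omitted. We bound the expected absolute difference in three cases.

- If no index is big, the difference is $|g(W)|\le\Lambda|W|^2$. This contributes at most $\Lambda\eta\kappa$.
- If only $v$ is big, the difference is at most $2\Lambda|W|$. The other terms are independent of $y_v$, so this contributes at most $2\Lambda(\eta/\kappa)\sqrt{\eta\kappa}$ in total.
- If $j\ge2$ indices are big, the difference is at most $\Lambda(j+1)\le2\Lambda j(j-1)$. This contributes at most $2\Lambda(\eta/\kappa)^2$.

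The three contributions add up to $5\Lambda\eta^{4/3}$. So the bias of $\hat\Sigma$ is at most $9\Lambda M\eta^{1/3}=\delta M/2$. Its standard deviation is at most $2\Lambda M/(\eta\sqrt L)$, and Chebyshev's inequality finishes the proof. □

To conclude, let $\epsilon=\min\{1,\ln D\}$. Take the least $r\ge0$ with $(3/5)^r\ln d\le\frac14\ln D$, and set $\delta=\epsilon/(10^5bd^2)$.

The measurement $c$ is $\|x\|_1$ times a Cauchy variable. So with probability at least $0.98$, we have $b\|x\|_1\le M\le10^4b\|x\|_1$. By (1), the lemma then applies. Claims 2.1 and 2.2 give $\sum_v\varphi(\xi_v)\ge\|x\|_1/d^2$, so the relative error in the lemma is at most $\epsilon/10$. Hence $\hat\Sigma=D^{\pm1/2}\|x\|_G$ with probability at least $0.97$.

The dimension is $d^{O(r+1)}\epsilon^{-O(1)}=d^{O(\log(2+\log d/\log D))}$. With $d=\Theta(K^4)$, this proves Theorem 1.2(a).

## 3. LOWER BOUND FOR WEAK EMBEDDINGS

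In this section and the next, $\|\cdot\|$ is any norm with $\nu\le\|\cdot\|\le\|\cdot\|_G$. The lower bounds thus cover both of our theorems.

We set $d=\lceil(C_1K)^4\rceil$ for a large absolute constant $C_1$, and $p=1/d$. We may assume $N\ge1600d^3$, since otherwise (b) and (c) say no more than $m\ge1$.

### 3.1. Hard distributions

Let $S\subseteq E$ contain each edge independently with probability $p$. Let $U\subseteq V$ contain each vertex independently with probability $2p$. Write $E(U)$ for the set of edges that touch $U$. Call a set of edges *small* if it has at most $N/(80d^2)$ elements.

**Claim 3.1.** *There is a graph $G$ with the following property. For every small $H\subseteq E$, the random sets $S\cap H$ and $U$ can be coupled so that $S\cap H\subseteq E(U)$ always.*

*Proof.* Let $G$ be the union of $d$ independent uniform perfect matchings. The probability that some set of $j$ vertices spans at least $2j$ edges is at most
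$$\binom{2N}j\binom{dj}{2j}\Big(\frac jN\Big)^{2j}\le\Big(\frac{e^3d^2j}{2N}\Big)^j.$$
The sum over $1\le j\le N/(40d^2)$ is less than one. Fix a graph with no such set.

Every subset of a small $H$ then touches at least half as many vertices as it has edges. By Hall's theorem, we can assign each $e\in H$ an endpoint $\pi(e)$ so that no vertex is used more than twice. The set $\pi(S\cap H)$ contains the vertices independently, each with probability at most $2p$. Add further vertices independently to bring each probability to exactly $2p$. □

Fix this graph, and put $a=N/30$. We write $\zeta\mathbf 1_S$ for the restriction of a vector $\zeta$ to $S$.

**Claim 3.2.** *Let $\zeta,\zeta'\in\mathbb R^E$ have independent coordinates and be independent of $S$ and $U$. Suppose that $\mathbb E|\zeta_e|\ge1/2$, $\mathbb E\zeta_e^4\le12$ and $\mathbb E(\zeta'_e)^4\le200p^2$. Then, for an absolute constant $C_2$:*

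*(i) with probability at least $0.998$, we have $a\le\|\zeta\mathbf 1_S\|\le C_2a$;*

*(ii) with probability at least $0.999$, we have $\|\zeta\mathbf 1_{E(U)}\|+\|\zeta'\|\le a/(1000K)$.*

*Proof.* An edge lies in $S$ and meets no other edge of $S$ with probability at least $p(1-p)^{2d-2}\ge p/e^2$. These edges form a matching, so $\mathbb E\,\nu(\zeta\mathbf 1_S)\ge N/15$. Since $\nu$ is $1$-Lipschitz for $\ell_1$, the Efron–Stein inequality bounds its variance by $\sum_ep\,\mathbb E\zeta_e^2\le4N$. Chebyshev's inequality gives the lower bound in (i). The upper bound follows from $\mathbb E\|\zeta\mathbf 1_S\|_1\le2N$, Claim 2.1 and Markov's inequality.

For (ii), split $E(U)$ into stars. Claim 2.1 and Jensen's inequality give
$$\mathbb E\|\zeta\mathbf 1_{E(U)}\|\le4pN\cdot3\sqrt d\,(12d)^{1/4},\qquad\mathbb E\|\zeta'\|\le3N^{3/4}(200p^2n)^{1/4}.$$
The sum is at most $35Nd^{-1/4}$. Markov's inequality gives (ii) when $C_1$ is large enough. □

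### 3.2. Analysis

The key step extends Claim 3.1 from small sets of coordinates to arbitrary low-dimensional linear maps.

**Lemma 3.3.** *Let $m\le N/(1600d^3)$, and let $t_e\in\mathbb R^m$ for $e\in E$. Then $S$ and $U$ can be coupled so that, with probability at least $0.9$,*
$$\sum_{e\in S}t_et_e^{\mathsf T}\preceq\sum_{e\in E(U)}t_et_e^{\mathsf T}+5p\sum_{e\in E}t_et_e^{\mathsf T}.\tag{2}$$

*Proof.* Pass to the span of the $t_e$ and change basis, so that $\sum_et_et_e^{\mathsf T}=I$. Then $\sum_e|t_e|^2\le m$.

Start with $B=pI$ and $H=\emptyset$, and scan the edges in a fixed order. At edge $e$, let $\ell=t_e^{\mathsf T}B^{-1}t_e$.

- If $\ell>1/2$, add $e$ to $H$, *without revealing* whether $e\in S$.
- Otherwise, reveal whether $e\in S$, and add $\gamma t_et_e^{\mathsf T}$ to $B$, where $\gamma=4p-\mathbf 1[e\in S]$.

Since $\gamma\ge-1$ and $\ell\le1/2$, an update keeps $B$ positive definite. By the Sherman–Morrison formula, it subtracts $\frac\gamma{1+\gamma\ell}B^{-1}t_et_e^{\mathsf T}B^{-1}$ from $B^{-1}$. As $p\le1/4$,
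$$\mathbb E\,\frac\gamma{1+\gamma\ell}\ \ge\ (1-p)\frac{4p}{1+4p\ell}-\frac p{1-\ell}\ \ge\ 2p-2p=0.$$
Thus $\mathbb E\,B^{-1}\preceq dI$ at all times. Markov's inequality gives $\Pr[e\in H]\le2d|t_e|^2$, so $\mathbb E|H|\le2dm$. Hence $H$ is small with probability at least $0.9$.

Since the final $B$ is positive definite, we have $\sum_{e\in S\setminus H}t_et_e^{\mathsf T}\preceq5pI$. Now condition on everything revealed, which determines $H$. The set $S\cap H$ still contains each edge of $H$ independently with probability $p$. If $H$ is small, draw $U$ using Claim 3.1. Otherwise draw it independently. In both cases $U$ has the correct law, and in the first case (2) holds. □

We now prove part (b). Let $\zeta,\zeta''$ be independent standard Gaussian vectors, and put
$$X=\zeta\mathbf 1_S,\qquad X'=\zeta\mathbf 1_{E(U)}+\sqrt{5p}\,\zeta''.$$
Suppose there is a weak embedding with $m\le N/(1600d^3)$. Fix one realization $(f,\|\cdot\|_Y)$, and let $t_e$ be the columns of $f$.

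Given $S$ and $U$, the vectors $f(X)$ and $f(X')$ are centered Gaussians, and their covariances are the two sides of (2). Anderson's inequality [20] says that, of two centered Gaussians with ordered covariances, the smaller gives at least as much mass to every symmetric convex set. Therefore
$$\Pr\big[\|f(X)\|_Y\le a/2\big]\ \ge\ \Pr\big[\|f(X')\|_Y\le a/2\big]-0.1.\tag{3}$$

The coupling depended on $f$, but the laws of $X$ and $X'$ do not. So we may average (3) over the embedding. By Claim 3.2, the left side becomes at most $1/3+0.002$, and the right side at least $2/3-0.101$. This is a contradiction, so $m>n/(1600d^4)$, which proves (b).

We used only that the estimator has symmetric convex sublevel sets. Part (b) therefore holds for every estimator with this property.

## 4. NONLINEAR EMBEDDINGS VIA INVARIANCE

For part (c), we replace Anderson's inequality by an inequality for maps from a discrete cube to a metric space with few points.

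Let $\rho$ be a metric of diameter at most $1$ on $[k]$. Identify the points with the standard basis of $\mathbb R^k$, and extend $\rho$ bilinearly. The extension obeys the triangle inequality on the simplex $\mathcal P$ of probability vectors. It satisfies $|\rho(y,y')|\le k|y||y'|$ on all of $\mathbb R^k$.

For a uniform point $z$ of a cube and an independent random set $J$ of bits, let $z^J$ be $z$ with the bits in $J$ resampled. For an $\mathbb R^k$-valued function $h$ with Fourier coefficients $\hat h(\alpha)$, define
$$\Delta_h(J)=\mathbb E\,\rho\big(h(z),h(z^J)\big)=\sum_\alpha\rho\big(\hat h(\alpha),\hat h(\alpha)\big)\Pr[\alpha\cap J=\emptyset].\tag{4}$$
If $h$ takes values in $\mathcal P$, the triangle inequality gives
$$\Delta_h(J\sqcup J')\le\Delta_h(J)+\Delta_h(J'),\qquad\text{and}\qquad\Delta_h(J)\le2\Delta_h(J')\ \text{ if }J\subseteq J'.\tag{5}$$
For the second bound, pass from $z$ to $z^J$ through a fresh copy of $z^{J'}$.

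Our cube is $\{\pm1\}^{E\times[d]}$, and a set of edges stands for all the bits of these edges. Let $\theta=1-p$. Let $J_1$ and $J_3$ contain each bit independently, with probability $1-\theta$ and $1-\theta^3$ respectively.

**Lemma 4.1.** *There is an absolute constant $C$ such that, if $(dk)^{Cd}\le n$, then every $F:\{\pm1\}^{E\times[d]}\to[k]$ satisfies*
$$\Delta_F(S)\le2\Delta_F(E(U))+2\Delta_F(J_1)+2\Delta_F(J_3)+0.03.$$

*Proof.* Let $h(z)=\mathbb E[F(z^{J_1})\mid z]\in\mathcal P$, so that $\hat h(\alpha)=\theta^{|\alpha|}\hat F(\alpha)$. Then $\mathbb E\rho(F(z),h(z))=\Delta_F(J_1)$, and $\Delta_h(J_1)=\Delta_F(J_3)$ by (4).

Write $\alpha_e\subseteq[d]$ for the part of $\alpha$ at edge $e$, and define
$$I_e=\sum_{\alpha:\ \alpha_e\ne\emptyset}\theta^{|\alpha|}|\hat F(\alpha)|^2.$$
Since $\sum_\alpha|\hat F(\alpha)|^2=1$ and $j\theta^j\le d$ for all $j$, we have $\sum_eI_e\le d$. Set
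$$\lambda^2=10^{-5}k^{-3},\qquad\tau=\lambda^2(2\cdot10^5dk^2)^{-2d},\qquad H=\{e:I_e>\tau\}.$$
Then $|H|\le d/\tau$, so $H$ is small when $C$ is large enough. By (5), Claim 3.1 and the triangle inequality,
$$\Delta_F(S)\le\Delta_F(S\cap H)+\Delta_F(S\setminus H)\le2\Delta_F(E(U))+2\Delta_F(J_1)+\Delta_h(S\setminus H).$$
It remains to show that $\Delta_h(S\setminus H)\le2\Delta_h(J_1)+0.03$.

**A new cube.** For every $e\notin H$ and every nonempty $\beta\subseteq[d]$, introduce an independent bit $r_{e,\beta}$. In the Fourier expansion of $h$, replace each factor $\prod_{j\in\alpha_e}z_{e,j}$ with $e\notin H$ and $\alpha_e\ne\emptyset$ by $r_{e,\alpha_e}$. Call the resulting polynomial $Q$. Distinct sets $\alpha$ give distinct monomials, of degree at most $|\alpha|$.

Let $J$ contain each new bit independently with probability $p$, and no old bit. Let $J'$ contain, independently, each remaining old bit with probability $p$ and each $r_{e,\beta}$ with probability $1-\theta^{|\beta|}\ge p$. We can couple these sets so that $J\subseteq J'$. By (4),
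$$\Delta_Q(J)=\Delta_h(S\setminus H),\qquad\Delta_Q(J')=\Delta_h(J_1).$$

Let $\tilde Q$ be the Euclidean projection of $Q$ onto $\mathcal P$. We show below that
$$\mathbb E|Q-\tilde Q|^2\le2\cdot10^{-5}k^{-2}.\tag{6}$$
Since $\mathbb E|Q|^2\le1$ and $|\tilde Q|\le1$, Cauchy–Schwarz then gives $|\Delta_Q-\Delta_{\tilde Q}|\le0.01$ for every random set. Applying (5) to $\tilde Q$ yields $\Delta_Q(J)\le2\Delta_Q(J')+0.03$, as required.

**Proof of (6).** We use the replacement argument of [18]. The function $\Psi(y)=\operatorname{dist}(y,\mathcal P)^2$ is convex and has a $2$-Lipschitz gradient. Let $\Psi_\lambda$ be its convolution with a Gaussian of covariance $\lambda^2I$. Then
$$\Psi\le\Psi_\lambda\le\Psi+\lambda^2k,\qquad0\le\partial_y^2\Psi_\lambda\le2|y|^2,\qquad|\partial_y^3\Psi_\lambda|\le2|y|^3/\lambda,$$
where $\partial_y$ is the derivative along $y$. So the second-order Taylor remainder of $\Psi_\lambda$ at increment $y$ is at most $\min\{|y|^2,|y|^3/\lambda\}\le\lambda^{-p}|y|^{2+p}$.

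Pass from $h$ to $Q$ one edge at a time. At edge $e$, the polynomial changes from $P+W$ to $P+W'$, where $W$ and $W'$ collect the terms with $\alpha_e\ne\emptyset$. Given the variables of all other edges, $P$ is fixed, and $W,W'$ have mean zero and the same covariance.

Bonami's inequality [21] states that $\|\sum_\alpha c_\alpha z^\alpha\|_q^2\le\sum_\alpha(q-1)^{|\alpha|}|c_\alpha|^2$ for $q\ge2$. It extends to Euclidean coefficients by Minkowski's inequality. Take $q=2+p$. Since $(1+p)\theta\le1$, both $\mathbb E|W|^{2+p}$ and $\mathbb E|W'|^{2+p}$ are at most $I_e^{1+p/2}$. So this step changes $\mathbb E\Psi_\lambda$ by at most $2\lambda^{-p}\tau^{p/2}I_e$. Summing over $e\notin H$ and using $\Psi(h)=0$, we get
$$\mathbb E\Psi(Q)\le\lambda^2k+2d\,(\sqrt\tau/\lambda)^{1/d}=2\cdot10^{-5}k^{-2}.\qquad\square$$

We now prove part (c). Map the cube into $\mathbb R^E$ by $x(z)_e=d^{-1/2}\sum_jz_{e,j}$.

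Resampling a whole edge changes its coordinate by a variable with second moment $2$ and fourth moment at most $12$. By Hölder's inequality, its mean absolute value exceeds $1/2$. Resampling each bit with probability $q\le3p$ changes a coordinate by a variable with fourth moment at most $8q/d+12q^2\le200p^2$. So Claim 3.2(i) applies to the step $S$, and Claim 3.2(ii) applies to each of the steps $E(U)$, $J_1$ and $J_3$.

Fix a realization $(f,\|\cdot\|_Y)$ of a nonlinear weak embedding of dimension $m$. Let $B$ be the $Y$-ball of radius $2C_2Ka$. By the Minkowski–Hlawka theorem [22], there is a lattice of determinant at most $\operatorname{vol}(B)$ with no nonzero point in $B$. The quotient map from $\mathbb R^m$ to the corresponding torus preserves all distances up to $C_2Ka$.

Take a maximal $(a/1000)$-separated set in the torus. By comparing volumes, it has $k\le(4000C_2K)^m$ points. Give it the metric $\rho=\min\{1,\operatorname{dist}/a\}$, and let $F(z)$ be its point closest to the image of $f(x(z))$.

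Say that a step *fails* if its bound from Claim 3.2 fails, or if the embedding errs on its two endpoints. Let $\epsilon_S,\epsilon_U,\epsilon_1,\epsilon_3$ be the failure probabilities of the four steps for this realization. A successful step $S$ has $\rho\ge0.998$, and each other successful step has $\rho\le0.003$. If $(d(4000C_2K)^m)^{Cd}\le n$, then Lemma 4.1 gives
$$0.998(1-\epsilon_S)\le2(\epsilon_U+\epsilon_1+\epsilon_3)+0.048.$$
Averaged over the embedding, each failure probability is at most $0.102$. The left side then exceeds $0.89$ and the right side is at most $0.66$, a contradiction. Hence $\log n=O(d\log d+dm\log K)$. This proves (c) and completes the proof of Theorem 1.2.

## 5. OTHER ASPECTS OF THE SKETCH

We now adapt the sketch to matchings, and then to the bit model of [9].

**Maximum matching.** For Theorem 1.3, only the sketch remains to be given. We combine a standard distributed doubling algorithm with a reduction to unweighted graphs in the style of [23].

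For $\tau>0$, let $\nu_\tau$ be the matching number of $E_\tau=\{e:|x_e|>\tau\}$. Then
$$\nu(x)\le\int_0^\infty\nu_\tau\,d\tau\le2\nu(x).$$
The first bound is immediate. The second holds because the greedy matching restricts to a maximal matching in every $E_\tau$.

Give each edge of $E_\tau$ the value $1/d$, and call the total value at a vertex its *load*. For $r=\lceil\log_2d\rceil$ rounds, double the value of every edge whose two endpoints have load below $1/2$. Loads never exceed $1$, so the values form a fractional matching. At the end, the vertices of load at least $1/2$ cover $E_\tau$. As $G$ is bipartite, half the total load lies between $\nu_\tau/4$ and $\nu_\tau$.

The final load of $v$ is a function $h\in[0,1]$ of the set of entries of $\xi_v$ that exceed $\tau$ in absolute value, and $h(\emptyset)=0$. Extend $h$ by zero to the sets that never arise, and put
$$\varphi(\xi)=\frac12\int_0^\infty h\big(\{i:|\xi(i)|>\tau\}\big)\,d\tau.$$
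This function is even and positively homogeneous. It is $\sqrt b$-Lipschitz, because the integrands for $\xi$ and $\xi'$ differ on a set of measure at most $\|\xi-\xi'\|_1$. Moreover, $\nu(x)/4\le\sum_v\varphi(\xi_v)\le2\nu(x)$.

Lemma 2.3 with $\delta=1/(4\cdot10^6bd)$ estimates this sum within one percent. After rescaling, we obtain approximation $9$ in dimension $d^{O(\log d)}$. This proves Theorem 1.3.

**Bits.** Suppose two players hold $x$ and $x'$, and must distinguish $\|x-x'\|_G\le1$ from $\|x-x'\|_G>D$. An $O(1)$-bit sketch for $\ell_1$ [3, 9] distinguishes $\|x-x'\|_1\le d$ from $\|x-x'\|_1>2d$ with probability $0.99$. If it reports the latter, the answer is "far". So we only need to handle $\|x-x'\|_1\le2d$, where Lemma 2.3 applies with the fixed value $M=2bd$.

The split into big and non-big terms gives $\Pr[|Z|>T]\le2M/T$ for every $T>0$. Hence, with probability $0.99$, all measurements of $x-x'$ are at most $s^{O(1)}$ in absolute value. The estimator $\hat\Sigma$ is $s^{O(1)}$-Lipschitz in these measurements. It therefore suffices for each player to round its measurements to precision $s^{-O(1)}$ and send them modulo $s^{O(1)}$. This takes $O(s\log s)$ bits.

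## 6. DISCUSSION

The matching and the stars have different local statistics, and that is how the sketch tells them apart. A convex estimator needs more: it cannot rate the matching above the stars if the stars can be coupled to cover it. On an expander, such a coupling exists for every small set of edges, although none exists for the whole graph. Lemma 3.3 says that this is enough to defeat every linear map of sufficiently small proportional dimension.

Two quantitative questions remain open. For constant approximation, the worst-case distortion forced on low-dimensional weak embeddings by an $s$-bit sketch lies between our $s^{\Omega(1/\log\log s)}$ and the $O(s)$ of [9]. We also do not know whether the logarithmic bound for nonlinear embeddings can be made polynomial in $n$.
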